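# Breaking the Degeneracy Barrier of Reconstruction from Random Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the reconstruction of $n$ arbitrary points in $\mathbb R^d$ when each pairwise distance is revealed with probability $p$. For $d\ge2$, a few points lying off a hyperplane can make full reconstruction impossible. Girão, Illingworth, Michel, Powierski and Scott asked for the threshold at which a positive fraction of the points can still be reconstructed. We show that it is $1/n$ in every fixed dimension.

More precisely, with high probability, and for all point sets at once, the revealed distances determine all but $O(d\log(2+np)/p)$ points, even among realizations of unbounded dimension. This order is optimal for $d\geq 2$. For a point set fixed in advance, a peeling argument lowers the expected loss to $O(d\log(2d)/p)$. Semidefinite programming finds and certifies a reconstructed set of the first kind in polynomial time.

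Two further results follow. The random graph process becomes universally rigid for all point sets in general position exactly when its minimum degree reaches $d+1$. Also, the inertia bound of $G(n,1/2)$ has order $n/\log n$, as conjectured by Kwan and Wigderson.

## 1 Introduction

Recovering a set of points from some of their pairwise distances is a basic problem in geometry and data analysis. It appears in sensor localization, in the determination of molecular structure, and in multidimensional scaling. In the simplest probabilistic model, the pairs with known distance form a random graph $G(n,p)$.

The sharp results for this model assume either that the points lie on a line or that they are nondegenerate, meaning generic or incoherent. Some assumption is needed if *all* points are to be recovered. Suppose that all points but two lie on a hyperplane. Unless the distance between those two is revealed, nothing tells us whether they lie on the same side. This example concerns only two points, however. Girão et al. [7] therefore asked for the threshold at which a linear number of points of an *arbitrary* set in $\mathbb R^d$ can be reconstructed. Barnes et al. [3] proved that $p>n^{-2/(d+4)}$ suffices, while the evident lower bound is $1/n$.

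Ailon, Chen and Xu [1] met a similar barrier in graph clustering, where earlier guarantees required every cluster to be large. They showed that a trace-norm method recovers the large clusters while setting the small ones aside. They then *peeled* off the recovered part, which leaves a smaller instance with a lower recovery threshold. We carry this plan over to distances. The small clusters become the small groups of points that stick out of a well-populated affine subspace. Our contributions are as follows.

**(1)** We prove that such groups do not obstruct the remaining points. For all configurations simultaneously, at most $O(d\log(2+np)/p)$ points are lost. The threshold is therefore $1/n$. The proof uses a penalized trace-norm minimization to select the points to be set aside.

**(2)** We peel off a robustly spanned part of the recovered set and apply (1) to the rest. For a fixed configuration, repeating this step replaces $\log(2+np)$ by $\log(2d)$. Matching examples show that (1) is tight for $d\ge2$, and that (2) is tight up to the factor $\log(2d)$.

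**(3)** We give a polynomial-time algorithm that tolerates errors in the distances and certifies its output. Its accuracy does not depend on any condition number of the point set.

**(4)** For points in general position, we obtain the exact hitting time for reconstructing everything, in every fixed dimension.

The main lemma is a statement about any zero-diagonal Hermitian matrix with few negative eigenvalues. For this reason it also determines the order of the inertia bound for random graphs.

### 1.1 Previous work

We compare with the closest results known to us.

**Points on a line:** Benjamini and Tzalik [4] showed that $p=C\log n/n$ suffices for any fixed set of distinct points in $\mathbb R$. Girão et al. [7] found the sharp threshold and showed that $1/n$ is the threshold for a linear fraction. Montgomery, Nenadov, Portier and Szabó [16] proved that the random graph process reconstructs all sets of distinct points in $\mathbb R$ once it has minimum degree two. Theorem 6 extends this to every dimension and adds an algorithm.

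**Higher dimensions:** The bound of Barnes et al. [3] for arbitrary points comes from graph bootstrap percolation and needs polynomially large average degree. For generic points, Lew, Nevo, Peled and Raz [13] proved that global rigidity in $\mathbb R^d$ appears at minimum degree $d+1$. Theorem 6 weakens genericity to general position and strengthens the conclusion to universal rigidity. The connection between uniqueness in all dimensions and semidefinite programming is due to So and Ye [17].

**Matrix completion:** A squared-distance matrix has rank at most $d+2$. Trace-norm minimization completes a $\mu$-incoherent matrix of rank $r$ from $O(\mu rn\log n)$ entries [9, 21], but arbitrary point sets need not be incoherent. Without incoherence, Kelner et al. [11] approximate a fixed matrix on an unidentified 99% of its rows and columns. They use $rn^{1+o(1)}$ entries, up to logarithmic factors in the accuracy. For fixed $d$, we obtain exact uniqueness on 99% of the points from $O(n)$ distances.

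**Inertia:** Kwan and Wigderson [12] used diagonal scaling to prove limitations of the inertia bound, and conjectured its order for $G(n,1/2)$. Tang, Zhang and Elphick [19] obtained lower bounds from spectral expansion of the complement. The analogous question for minrank was settled by counting zero patterns; see Alon et al. [2]. That method needs low rank, whereas our matrices may have full rank.

**Techniques:** Flattening a matrix by rescaling its rows goes back to Forster [6] and was used for completion in [20]. Cohen et al. [5] showed that shrinking a few rows suffices to bound all leverage scores. Lemma 10 sharpens, for matrices vanishing on the sample, the fast rates for max-norm classes that follow from Srebro, Sridharan and Tewari [18]. Its proof combines multiplicative weights, sample compression [14] and the Vapnik–Chervonenkis double sample. Lemma 15 is a form of Karger's sampling theorem for matroids [10].

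## 2 Notation and Setup

A *configuration* is a sequence $x=(x_1,\dots,x_n)$ of points in $\mathbb R^d$, where $d\ge 1$. Points may coincide. Let $G$ be a graph on $[n]$. A *realization* of $(G,x)$ is a sequence $y$ in a Euclidean space of any dimension such that $|y_i-y_j|=|x_i-x_j|$ for every edge $ij$.

A pair $ij$ is *determined* if $|y_i-y_j|=|x_i-x_j|$ in every realization. A set $U\subseteq[n]$ is determined if all its pairs are. The *loss* is

$$\operatorname{loss}(G,x)=\min\{n-|U|:\ U\text{ is determined}\}.$$

Adding edges cannot increase the loss. Loss zero is called *universal rigidity*.

The works [3, 7] compare $x$ only with realizations in $\mathbb R^d$, so a determined set is reconstructible in their sense too. Our lower bounds use only distinct points in $\mathbb R^d$ and hold under either definition.

Logarithms are natural. We write

$$\ell(n,p)=C_0\,\frac{\log(2+np)}{p},\qquad C_0=12000 .$$

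## 3 Results

**Theorem 1.** *Let $0<p\le1$ and $G\sim G(n,p)$. With probability at least $1-6n^{-5}$, for every $d$ and every configuration $x$ in $\mathbb R^d$,*

$$\operatorname{loss}(G,x)\le 4(d+1)\,\ell(n,p).$$

The configuration may be chosen after the graph. All proofs are in the appendices.

If $np\to0$, then with high probability all components of $G$ have size $o(n)$, and they can be translated independently. Together with Theorem 1, this answers the question of [7].

**Corollary 2.** *Fix $d$. If $np\to\infty$, then with high probability every configuration in $\mathbb R^d$ has a determined set of size $n-o(n)$. If $np\to0$, then with high probability every determined set has size $o(n)$.*

The quantity $\ell(n,p)$ decreases when $n$ does. This suggests applying Theorem 1 again to the lost points. To join the two pieces, the lost points must be attached to the recovered ones, so we peel off only a part that spans its affine hull robustly. Iterating gives a bound that does not involve $n$.

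**Theorem 3.** *There is an absolute constant $C$ such that, for every fixed configuration $x$ in $\mathbb R^d$ and $G\sim G(n,p)$,*

$$\mathbb E\operatorname{loss}(G,x)\le C\,\frac{d\log(2d)}{p}.$$

The next statement shows that the difference between Theorems 1 and 3 is unavoidable.

**Proposition 4.** *There are absolute constants $c,C>0$ such that the following hold for $d\ge2$ and $G\sim G(n,p)$.*

*(a) If $C/n\le p\le1/2$, then with high probability some configuration in $\mathbb R^d$ has loss at least $c\min\{n,\ d\log(np)/p\}$.*

*(b) If $(d-1)/n\le p\le1/6$, then some fixed configuration in $\mathbb R^d$ has expected loss at least $(d-1)/(6p)$.*

An algorithm also has to recognize which points it has recovered. Suppose we are given rational numbers $\beta,\delta>0$ and $b_{ij}$, for $ij\in G$, such that $|x_i|\le\beta$ and $\big|b_{ij}-|x_i-x_j|^2\big|\le\delta$. For a symmetric matrix $Y$, put $D(Y)_{ij}=Y_{ii}+Y_{jj}-2Y_{ij}$. Consider the constraints

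$$\text{(CP)}\qquad Y\succeq0,\qquad \operatorname{tr}Y\le n(\beta^2+\delta),\qquad |D(Y)_{ij}-b_{ij}|\le2\delta\quad(ij\in G).$$

> **Algorithm 1:** RecoverDistances$(G,b,\beta,\delta)$
>
> 1. For each pair $e$, compute the maximum and the minimum of $D(Y)_e$ subject to (CP), each to within $\delta$.
> 2. Call $e$ *loose* if the computed maximum exceeds the computed minimum by more than $20n^3\delta$.
> 3. Find a maximal matching of loose pairs, and let $U$ be the set of unmatched vertices.
> 4. Return $U$ and, for each pair in $U$, the computed maximum.

**Theorem 5.** *Algorithm 1 runs in time polynomial in $n$ and the input length. For every graph, each returned value is within $21n^3\delta$ of the true squared distance. If $G\sim G(n,p)$, then with probability at least $1-6n^{-5}$, for every $d$ and every valid input arising from a configuration in $\mathbb R^d$,*

$$n-|U|\le16(d+1)\,\ell(n,p)+12 .$$

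The algorithm needs neither $d$ nor $p$. For integer points with exact data, take $\delta=1/(100n^3)$. Rounding then gives the exact squared distances on $U$.

### 3.1 General Position

A configuration is in *general position* if every $d+1$ of its points are affinely independent. In this case the lost points can be attached one at a time.

**Theorem 6.** *Fix $d$. Add the edges of the complete graph on $[n]$ in uniformly random order, and let $G^*$ be the first graph of minimum degree $d+1$. With high probability, $(G^*,x)$ is universally rigid for every $x$ in general position in $\mathbb R^d$. Moreover, for every such $x$ with integer coordinates and $|x_i|\le\beta$, all squared distances can be computed from those on $G^*$ in time polynomial in $n$ and $\log\beta$.*

No earlier graph works when $n\ge d+2$. A vertex of degree at most $d$ can be reflected in a hyperplane spanned by $d$ other points that include its neighbors.

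### 3.2 The Inertia Bound

A *weighted adjacency matrix* of a graph $H$ is a Hermitian matrix that vanishes on the diagonal and on the non-edges. Let $\operatorname{in}(H)$ be the least number of nonnegative eigenvalues of such a matrix. Cvetković's inertia bound states that the independence number of $H$ is at most $\operatorname{in}(H)$.

**Theorem 7.** *Let $H\sim G(n,1-p)$. With probability at least $1-6n^{-5}$,*

$$\operatorname{in}(H)\ge\frac{n}{8\ell(n,p)+1}.$$

*Consequently, for a large absolute constant $C$ and $C/n\le p\le1/2$, with high probability $\operatorname{in}(H)=\Theta(np/\log(np))$.*

The case $p=1/2$ is the conjecture of Kwan and Wigderson [12].

## 4 Discussion

For a fixed configuration, a factor $\log(2d)$ separates Theorem 3 from Proposition 4(b). Peeling stalls at that level because the remaining instance then has average degree of order $d\log(2d)$. We do not know whether the factor is necessary.

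Corollary 2 locates the threshold up to a constant depending on $d$. We have not found the smallest average degree at which a linear-size determined set must appear. The study is theoretical, and neither $C_0$ nor the factor $n^3$ in Theorem 5 has been optimized.

In sensor networks, the measured pairs are usually the nearby ones. It would be useful to know whether our deterministic condition (Definition 8) can be applied locally to such graphs.

## A Notation and Conventions

We write $\|A\|_*$ for the trace norm and $\|A\|_F$ for the Frobenius norm. We use the standard inequality

$$\|PQ^*\|_*\le\tfrac12\big(\|P\|_F^2+\|Q\|_F^2\big).\tag{1}$$

A set of vertices *covers* a set of pairs if it meets each of them. For a configuration in $\mathbb R^d$ we put $r=d+1$, $\hat x_i=(x_i,1)\in\mathbb R^r$, and $D(x)_{ij}=|x_i-x_j|^2$. If $Y$ is the Gram matrix of $y$, then $D(y)=D(Y)$.

## B Proof of Theorem 1

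We first isolate a deterministic property of the graph that implies the theorem. We then verify it for $G(n,p)$.

**Definition 8.** A graph on $[n]$ is *$\ell$-spread* if the following holds. Let $S\subseteq[n]$, and let $u_i,v_i$, for $i\in S$, be complex vectors of norm at most one. Suppose that $\langle u_i,v_j\rangle=0$ for every edge $i<j$ inside $S$. Then

$$\sum_{i<j,\ i,j\in S}|\langle u_i,v_j\rangle|^2\le\frac{\ell|S|}{2}.$$

The property is preserved by adding edges.

### B.1 Setting Aside a Few Vertices

**Lemma 9.** *Let $G$ be an $\ell$-spread graph on $[n]$. Let $A$ be a Hermitian matrix that vanishes on the diagonal and on the edges of $G$. Suppose that at most $k$ eigenvalues of $A$ are smaller than $-\gamma$, where $\gamma\ge0$. Then for every $K>0$, the pairs with $|A_{ij}|>K$ are covered by at most $4k\ell+4n\gamma/K$ vertices.*

*In particular, if $A$ has at most $k$ negative eigenvalues, its support is covered by at most $4k\ell$ vertices.*

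*Proof.* Over diagonal matrices $\Lambda$ with entries $\lambda_i\in(0,1]$, minimize

$$\|\Lambda A\Lambda\|_*-K\sum_i\log\lambda_i^2 .$$

The objective is continuous and tends to infinity when some $\lambda_i\to0$, so a minimizer exists. Fix one, and put

$$M=\Lambda A\Lambda,\qquad \tau=\|M\|_*,\qquad B=\{i:\lambda_i<1\}.$$

*Step 1: optimality.* Write $M=O\Sigma O^*$ with $O$ unitary and $\Sigma$ real diagonal. Let $u_i$ be the rows of $O|\Sigma|^{1/2}$ and $v_i$ the rows of $O|\Sigma|^{1/2}\operatorname{sgn}\Sigma$. Then

$$M_{ij}=\langle u_i,v_j\rangle,\qquad |u_i|^2=|v_i|^2=:w_i,\qquad\sum_iw_i=\tau .$$

Multiplying $\lambda_i$ by $\sqrt s$ multiplies $u_i$ and $v_i$ by $\sqrt s$. By (1), the new trace norm is at most $\tau+(s-1)w_i$. Optimality gives

$$(s-1)w_i-K\log s\ge0$$

for every admissible $s$. Letting $s\uparrow1$ yields $w_i\le K$ for all $i$. For $i\in B$ we may also let $s\downarrow1$, which yields $w_i=K$. Hence $|B|\le\tau/K$.

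For $i,j\notin B$ we have $|A_{ij}|=|M_{ij}|\le\sqrt{w_iw_j}\le K$. So $B$ is a cover, and it remains to bound $\tau$.

*Step 2: the Frobenius norm is small.* Rows with $w_i=0$ vanish and may be ignored. For the others, put $c_{ij}=M_{ij}/\sqrt{w_iw_j}$. These are inner products of unit vectors, and they vanish on edges. Let $S_t=\{i:w_i>t\}$. Since $w_iw_j\le K\min(w_i,w_j)$, Definition 8 gives

$$\|M\|_F^2\le2K\int_0^\infty\sum_{i<j,\ i,j\in S_t}|c_{ij}|^2\,dt\le K\ell\int_0^\infty|S_t|\,dt=K\ell\tau .\tag{2}$$

*Step 3: the trace norm is small.* The matrix $A+\gamma I$ has at most $k$ negative eigenvalues. So does the congruent matrix $M+\gamma\Lambda^2$, and therefore so does $M+\gamma I$, because $\Lambda^2\preceq I$.

Since $\operatorname{tr}M=0$, the absolute values of the negative eigenvalues of $M$ sum to $\tau/2$. At most $k$ of them exceed $\gamma$. Cauchy–Schwarz and (2) now give

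$$\tau\le2\sqrt k\,\|M\|_F+2n\gamma\le2\sqrt{kK\ell\tau}+2n\gamma\le\frac\tau2+2kK\ell+2n\gamma .$$

Thus $\tau/K\le4k\ell+4n\gamma/K$. For the last assertion, take $\gamma=0$ and $K$ smaller than every nonzero $|A_{ij}|$. ∎

### B.2 Random Graphs Are Spread

**Lemma 10.** *With probability at least $1-6n^{-5}$, the graph $G\sim G(n,p)$ is $\ell(n,p)$-spread.*

*Proof.* Write $\ell=\ell(n,p)$. Every graph is $n$-spread, so we may assume $\ell<n$. Then $np\ge100$. Put $L=\log(np)$. The function $p\mapsto\log(np)/p$ decreases on $[e/n,1]$, so

$$L/p\ge\log n.\tag{3}$$

The real and imaginary parts of a complex inner product are real inner products of vectors with the same norms. It therefore suffices to prove the inequality of Definition 8 for real vectors, with right side $\ell|S|/4$. Call a violation of this a *witness*. For a witness, write $m=|S|$, and put $E_{ij}=\langle u_i,v_j\rangle$ for $i<j$ in $S$ and $E_{ij}=0$ for all other pairs. Then

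$$\ell m/4<\sum_eE_e^2\le m^2/2,$$

so $m\ge1/p$.

Let $G'$ be an independent copy of $G$, and let $H=G\cup G'$. We show that a witness has little squared mass on $H$, by describing each of its level sets with a short list of edges of $H$.

*Step 1: records.* A *record of depth $b$* is a finite multiset of triples $(e,\epsilon,a)$ with $e\in H$, $\epsilon\in\{\pm1\}$ and $1\le a\le b$. Its size, counted with multiplicity, is denoted by $T$. For $(s,t)\in\{\pm1\}^n\times\{\pm1\}^n$ and $e=ij$ with $i<j$, let $\phi_e(s,t)=s_it_j$. A record defines a probability distribution and a set of edges by

$$P(s,t)\propto\exp\Big(\sum_{(e,\epsilon,a)}\epsilon\,2^{-a}\phi_e(s,t)\Big),\qquad N=\{e\in H:\ |\mathbb E_P\phi_e|\ge2^{-b}\}.$$

Let $\mathcal E$ be the event that every record, of every depth $b\ge1$, with $N\cap G=\emptyset$ satisfies

$$|N|\le3LT+20bL/p.\tag{4}$$

We claim that $\Pr(\mathcal E^c)\le3n^{-5}$.

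The number $h$ of edges of $H$ is binomial with mean at most $n^2p$. By Chernoff's bound and (3),

$$\Pr(h>2n^2p)\le e^{-n^2p/3}\le e^{-5L/p}\le n^{-5}.$$

Condition on $H$ with $h\le2n^2p$. Each edge of $H$ then lies in $G$ independently, with probability $1/(2-p)\ge1/2$. The set $N$ of a given record is now fixed, so it avoids $G$ with probability at most $2^{-|N|}$. If the record violates (4), this probability is at most $z^Te^{-13bL/p}$, where $z=(np)^{-2}$. There are $2hb$ possible triples, so

$$\sum_{\text{records of depth }b}z^T=(1-z)^{-2hb}\le e^{4hbz}\le e^{8b/p}.$$

A union bound gives conditional failure probability at most $\sum_{b\ge1}e^{-5bL/p}\le2n^{-5}$. This proves the claim.

*Step 2: encoding a witness.* Suppose that $\mathcal E$ holds and that $E$ is a witness. By Grothendieck's inequality (Appendix H.2), there is a distribution on the $2m$ signs indexed by $S$ under which $\mathbb E\,s_it_j=\langle u_i,v_j\rangle/2$. Extend it by independent uniform signs outside $S$, and call the result $P^*$. Then $\mathbb E_{P^*}\phi_e=E_e/2$ for every pair $e$. The relative entropy of $P^*$ with respect to the uniform distribution is at most $2m\log2$.

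Start with the empty record and run phases $a=1,2,\dots$. In phase $a$, as long as some $e\in H$ and sign $\epsilon$ satisfy

$$\epsilon\,(E_e/2-\mathbb E_P\phi_e)\ge2^{-a},$$

add the triple $(e,\epsilon,a)$. By Hoeffding's lemma, this changes $\mathrm{KL}(P^*\|P)$ by

$$-\epsilon2^{-a}\frac{E_e}2+\log\mathbb E_P\exp(\epsilon2^{-a}\phi_e)\le-\epsilon2^{-a}\Big(\frac{E_e}2-\mathbb E_P\phi_e\Big)+\frac{4^{-a}}2\le-\frac{4^{-a}}2 .$$

Relative entropy is nonnegative, so every phase ends. If phase $a$ adds $T_a$ triples, then

$$\sum_a4^{-a}T_a\le4m\log2\le3m.\tag{5}$$

All phases share the single budget (5), and this is what avoids a second logarithm.

After phase $b$ we have $|E_e/2-\mathbb E_P\phi_e|<2^{-b}$ for all $e\in H$. Let $N_b$ be the set defined by this record of depth $b$. It avoids $G$, because $E$ vanishes on $G$. It also contains every $e\in H$ with $|E_e|\ge2^{2-b}$. Group the nonzero entries by the ranges $2^{2-b}\le|E_e|<2^{3-b}$. Using (4), (5) and $m\ge1/p$, we get

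$$\sum_{e\in H}E_e^2\le64\sum_{b\ge1}4^{-b}\Big(3L\sum_{a\le b}T_a+\frac{20bL}p\Big)\le64\Big(12Lm+\frac{9L}p\Big)\le1400Lm.\tag{6}$$

*Step 3: the second sample.* For each graph $G$ that has a witness, fix one. Given $G$, the variable $Z=\sum_{e\in G'}E_e^2$ has mean $\mu>p\ell m/4\ge3000Lm$ and variance at most $\mu$. By Chebyshev's inequality, $Z\ge\mu/2>1400Lm$ with probability at least $1/2$. Since $G'\subseteq H$, inequality (6) shows that $\mathcal E$ fails in that case. Therefore

$$\Pr(G\text{ has a witness})\le2\Pr(\mathcal E^c)\le6n^{-5}.\qquad∎$$

### B.3 From Matrices to Distances

We state the last step for a subset of the vertices, since peeling needs it in that form.

**Lemma 11.** *Let $R\subseteq[n]$, and suppose that $G[R]$ is $\ell$-spread. Then for every configuration in $\mathbb R^d$, the undetermined pairs inside $R$ are covered by at most $4r\ell$ vertices.*

*Proof.* For each undetermined pair $e$, choose a realization $y^e$ with $D(y^e)_e\ne D(x)_e$. Put

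$$A=\sum_ec_e\big(D(x)-D(y^e)\big).$$

Each undetermined entry of $A$ is a nonzero linear form in the coefficients $c_e$. We can therefore choose positive coefficients that make all these entries nonzero.

The matrix $A$ vanishes on the diagonal and on $G$. By Lemma 13 it has at most $r$ negative eigenvalues, and by interlacing so does its principal submatrix on $R$. Apply Lemma 9 to that submatrix. ∎

Theorem 1 follows from Lemmas 10 and 11 with $R=[n]$, since the complement of the cover is determined.

## C Proof of Theorem 3

### C.1 One Peeling Step

**Lemma 12.** *Fix $x$ and a graph $G$, and let $t=\operatorname{loss}(G,x)$. If $G'\sim G(n,q)$, then*

$$\mathbb E\operatorname{loss}(G\cup G',x)\le C_1\frac{r\log(2r+tq)}{q},\qquad C_1=13C_0 .$$

*Proof.* Let $U$ be a determined set of size $n-t$. Put $z=2r+tq\ge4$ and $\sigma=4\log z/q$. Choose a linear subspace $F\subseteq\mathbb R^r$ that minimizes

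$$\sigma\dim F+|\{i\in U:\hat x_i\notin F\}|.$$

We peel off $W=\{i\in U:\hat x_i\in F\}$ and keep $R=[n]\setminus W$. Neither set depends on $G'$.

Comparing $F$ with $\mathbb R^r$ gives $|U\setminus W|\le r\sigma$. Hence

$$|R|q\le tq+4r\log z\le z(1+2\log z)\le z^2.\tag{7}$$

Comparing $F$ with any subspace $F'\subseteq F$ gives

$$|\{i\in W:\hat x_i\notin F'\}|\ge\sigma(\dim F-\dim F').\tag{8}$$

Call $i\in R$ *anchored* if the vectors $\hat x_j$ of its $G'$-neighbors $j\in W$ span $F$. By (8) and Lemma 15, a vertex fails to be anchored with probability at most $re^{-\sigma q}=rz^{-4}$. By (7), the expected number of unanchored vertices is at most $1/q$. By Lemma 14, every pair between an anchored vertex and $W$ is determined in $G\cup G'$.

It remains to treat the pairs inside $R$, which we may assume is nonempty. By Lemma 10 and (7), the graph $G'[R]$ is $(3C_0\log z/q)$-spread except with probability $6|R|^{-5}$. When it is spread, Lemma 11 gives a cover $B$ of the undetermined pairs in $R$ with $|B|\le12C_0r\log z/q$. Otherwise take $B=R$, which adds at most $6$ to $\mathbb E|B|$.

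The set consisting of $W$ and the anchored vertices outside $B$ is determined. The expected size of its complement is at most

$$\frac1q+\frac{12C_0r\log z}{q}+6\le\frac{C_1r\log z}{q}.\qquad∎$$

### C.2 Iterating

Choose $J\ge1$ with $4^{J+1}\ge np$. Let $G_k\sim G(n,2^{-k}p)$ be independent for $1\le k\le J$. Their union has edge probability at most $p$, so it suffices to bound its loss. Reveal the graphs in the order $G_J,\dots,G_1$, and put

$$m_k=p\,\mathbb E\operatorname{loss}(G_k\cup\dots\cup G_J,\,x).$$

For $k=J+1$ the union is the empty graph, so $m_{J+1}\le np$. Lemma 12 and Jensen's inequality give

$$m_k\le C_1r\,2^k\log(2r+m_{k+1}).\tag{9}$$

Fix $C_2\ge2$ with $C_2\ge C_1(\log C_2+2)$. We prove by downward induction that

$$m_k\le C_2\,4^k\,r\log(2r).$$

This holds for $k=J+1$. If it holds for $k+1$, then $2r+m_{k+1}\le C_24^{k+1}(2r)^2$. Since $2r\ge4$ and $k\ge1$,

$$\log(2r+m_{k+1})\le(\log C_2+k+3)\log(2r)\le2^k(\log C_2+2)\log(2r).$$

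Substituting into (9) completes the induction. The case $k=1$ proves the theorem. ∎

## D Proof of Proposition 4

Let $I_1,\dots,I_k$ be disjoint subsets of $[n]$, with $k\le d-1$, and let $e_1,\dots,e_d$ be the standard basis. Put $x_i=ie_1+e_{a+1}$ for $i\in I_a$, and $x_i=ie_1$ for all other $i$.

Suppose that $i\in I_a$ is isolated in $G[I_a]$. Moving $x_i$ to $ie_1-e_{a+1}$ preserves its distances to all points outside $I_a$, so it gives a realization. The move changes its distance to every other point of $I_a$. Hence a determined set that contains $i$ contains no other member of $I_a$. If $G[I_a]$ has $s_a$ isolated vertices, it follows that

$$\operatorname{loss}(G,x)\ge\sum_a(s_a-1).$$

**(a)** With high probability $G$ has a proper coloring with $\chi=O(np/\log(np))$ colors (Appendix H.2). By (3), $n/\chi\ge2$ for large $n$. Take the $k=\min(d-1,\chi)$ largest color classes. The loss is then at least $k(n/\chi-1)\ge kn/(2\chi)$, which gives the claim.

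**(b)** Take $d-1$ fixed sets of size $s=\lfloor1/p\rfloor\ge6$. Then

$$\mathbb E s_a-1=s(1-p)^{s-1}-1\ge\frac se-1\ge\frac s5\ge\frac1{6p}.\qquad∎$$

## E Proof of Theorem 5

**Running time.** Let $X$ be the Gram matrix of $x$. Every $Y$ with $0\preceq Y-X\preceq(\delta/2)I$ satisfies (CP). So the feasible set contains a ball of radius $\delta/4$ in the Frobenius norm. It lies in the ball of radius $n(\beta^2+\delta)$ about the origin, and it has a polynomial-time separation oracle. The ellipsoid method (Appendix H.2) therefore carries out step 1 in polynomial time.

**Accuracy.** The matrix $X$ is feasible, so $D(x)_e$ lies between the true minimum and the true maximum. No pair in $U$ is loose, because the matching is maximal. Each returned value thus has error at most $20n^3\delta+\delta\le21n^3\delta$.

**Size of $U$.** Suppose that $G$ is $\ell$-spread, and let $f_1,\dots,f_k$ be the matching, so that $k\le n/2$. No $f_a$ is an edge of $G$, because the two computed values for an edge differ by at most $6\delta$.

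The true range of $D(Y)_{f_a}$ has length more than $20n^3\delta-2\delta$. So there is a feasible $Y^a$ for which $A^a=D(x)-D(Y^a)$ satisfies $|A^a_{f_a}|\ge9n^3\delta$.

Let $A=\sum_ac_aA^a$, with independent uniform coefficients $c_a\in\{0,1\}$. Given the other coefficients, at least one value of $c_a$ makes $|A_{f_a}|\ge4n^3\delta$. Hence we can fix coefficients for which this holds for at least $k/2$ indices $a$.

By Lemma 13, $A$ has at most $r$ negative eigenvalues. Its diagonal is zero, and its entries on edges have absolute value at most $3k\delta$. Replace these edge entries by zero. This changes $A$ by at most $\gamma=\frac32n^2\delta$ in spectral norm, so the new matrix has at most $r$ eigenvalues below $-\gamma$.

Apply Lemma 9 with $K=2n^3\delta$. We obtain at most $4r\ell+3$ vertices that cover at least $k/2$ disjoint pairs. Therefore $n-|U|=2k\le16r\ell+12$. Lemma 10 completes the proof. ∎

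## F Proof of Theorem 6

Give the pairs independent uniform labels in $[0,1]$, and let $G_q$ consist of those with label at most $q$. Put $p_1=0.9\log n/n$ and $p_2=2\log n/n$. With high probability $G_{p_1}\subseteq G^*\subseteq G_{p_2}$ (Appendix H.2).

**Claim.** *With high probability, every nonempty set $B$ with $|B|\le n/20$ contains a vertex with at least $d+1$ neighbors outside $B$ in $G^*$.*

Suppose that $B$ violates the claim. Let $S$ be a connected component of $G^*[B]$, and put $s=|S|$. Each vertex of $S$ has at most $d$ neighbors outside $S$. Since $G^*$ has minimum degree $d+1$, we have $s\ge2$.

Thus $S$ has a spanning tree in $G_{p_2}$, and each of its vertices has at most $d$ neighbors outside $S$ in $G_{p_1}$. For a fixed $S$, these $s+1$ events involve disjoint sets of pairs and are independent. For $s\le n/20$ and large $n$,

$$\Pr\big(\mathrm{Bin}(n-s,p_1)\le d\big)\le(d+1)(\log n)^de^{-p_1(n-s-d)}\le n^{-0.8}.$$

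By Cayley's formula, the probability that such an $S$ exists is at most

$$\sum_{s\ge2}\binom ns s^{s-2}p_2^{s-1}n^{-0.8s}\le n\sum_{s\ge2}\big(2e\,n^{-0.8}\log n\big)^s=o(1).$$

This proves the claim.

By Lemma 10, with high probability $G_{p_1}$ is $\ell$-spread with $\ell=O(n\log\log n/\log n)$, and hence so is $G^*$. By Lemma 11, every configuration then has a determined set $U$ that misses at most $n/20$ points.

If $U\ne[n]$, the claim supplies a vertex outside $U$ with $d+1$ neighbors in $U$. In general position, the vectors $\hat x_j$ of these neighbors span $\mathbb R^r$. By Lemma 14 the vertex can be added to $U$. Repeating this shows that $[n]$ is determined.

For integer points, run Algorithm 1 with $\delta=1/(100n^3)$ and round. By Appendix E, this gives the exact squared distances on a set that misses at most $n/20$ points. Add the remaining vertices as above, using formula (10) of Lemma 14. Its coefficients solve a $d\times d$ Gram system whose entries are obtained from known squared distances by polarization. Every new squared distance is an integer of size at most $4\beta^2$, so bit lengths remain polynomial. ∎

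## G Proof of Theorem 7

The complement $G$ of $H$ is distributed as $G(n,p)$. Suppose that it is $\ell$-spread, with $\ell=\ell(n,p)$. Let $A$ be a weighted adjacency matrix of $H$ with $k$ nonnegative eigenvalues.

The matrix $-A$ vanishes on the diagonal and on $G$, and it has at most $k$ negative eigenvalues. By Lemma 9, its support lies in at most $4k\ell$ rows together with the corresponding columns. Hence

$$n-k\le\operatorname{rank}A\le8k\ell .$$

The lower bound now follows from Lemma 10.

For the upper bound, a proper coloring of $G$ partitions $H$ into $\chi(G)$ cliques. The adjacency matrix of the disjoint union of these cliques has one nonnegative eigenvalue per clique. So with high probability $\operatorname{in}(H)\le\chi(G)=O(np/\log(np))$. ∎

## H Technical Lemmas

### H.1 Distances and Spans

**Lemma 13.** *Fix a configuration $x$ in $\mathbb R^d$. Every nonnegative combination of matrices $D(x)-D(Y)$ with $Y\succeq0$ has at most $d+1$ negative eigenvalues.*

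*Proof.* If $\sum_iv_i=0$, then $v^\top D(Y)v=-2v^\top Yv$. The subspace $\{v:\sum_iv_i\hat x_i=0\}$ has codimension at most $d+1$ and does not depend on $Y$. On this subspace,

$$v^\top\big(D(x)-D(Y)\big)v=2v^\top Yv\ge0.\qquad∎$$

**Lemma 14.** *Let $W$ be a determined set. Suppose that a vertex $i$ has a set $N\subseteq W$ of neighbors such that every $\hat x_j$, $j\in W$, lies in the span of $\{\hat x_a:a\in N\}$. Then all pairs $ij$ with $j\in W$ are determined.*

*Proof.* Fix $j\in W$, and write $x_j=\sum_{a\in N}c_ax_a$ with $\sum_ac_a=1$. Let $y$ be a realization.

When $\sum_av_a=0$, we have $|\sum_av_ay_a|^2=-\frac12v^\top D(y)v$. Since $D(y)=D(x)$ on $W$, it follows that $y_j=\sum_ac_ay_a$. Expanding the squares around $y_j$ gives

$$|y_i-y_j|^2=\sum_{a\in N}c_a\big(|y_i-y_a|^2-|y_j-y_a|^2\big).\tag{10}$$

Every distance on the right belongs to an edge or to a pair in $W$. So the right side has the same value for $y$ as for $x$. ∎

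**Lemma 15.** *Let $W$ be a finite family of vectors in a space $F$ of dimension at most $r$. Suppose that every subspace $F'\subseteq F$ omits at least $\sigma(\dim F-\dim F')$ members of $W$. Keep each member independently with probability $q$. Then the kept vectors fail to span $F$ with probability at most $re^{-\sigma q}$.*

*Proof.* Let the members arrive at independent exponential times of rate one. Since $1-e^{-q}\le q$, we may couple the two experiments so that all members arriving by time $q$ are kept.

Let $c(s)$ be the codimension in $F$ of the span of the arrivals up to time $s$. By hypothesis, $c(s)$ drops by one at rate at least $\sigma c(s)$. Hence $\frac{d}{ds}\mathbb Ec(s)\le-\sigma\,\mathbb Ec(s)$, and

$$\Pr(c(q)\ge1)\le\mathbb Ec(q)\le re^{-\sigma q}.\qquad∎$$

### H.2 Standard Results

**Grothendieck's inequality.** If $u_1,\dots,u_m,v_1,\dots,v_m$ are real vectors of norm at most one, then the matrix $(\frac12\langle u_i,v_j\rangle)_{i,j}$ is a convex combination of matrices $st^\top$ with $s,t\in\{\pm1\}^m$. This is the dual form of the inequality, together with Krivine's bound $K_G<1.79$ on the real Grothendieck constant.

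**Random graphs** (see [15]). There is an absolute constant $C$ such that, for $C/n\le p\le1/2$, with high probability $\chi(G(n,p))\le Cnp/\log(np)$. Also, with high probability $G(n,0.9\log n/n)$ has an isolated vertex, and the minimum degree of $G(n,2\log n/n)$ exceeds any fixed constant.

**The ellipsoid method** (see [8]). Let a closed convex set have a polynomial-time separation oracle, lie in the ball of radius $R$ about the origin, and contain some ball of radius $\rho$. Given $R$ and $\rho$, the optimum of a rational linear function over the set can be computed to within $\varepsilon$ in time polynomial in the dimension and in the bit lengths of the input, $R$, $\rho$ and $\varepsilon$.
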